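\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{lemma}[equation]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pd}{\delta_{\mathrm{DP}}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\hG}{\widehat{\Gamma}}
\newcommand{\tG}{\widetilde{\Gamma}}
\newcommand{\bx}{\bar{\xi}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Cov}{Cov}
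\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\corr}{corr}

\title{The Exponential Price of Privacy\\ for Regression in Proportional Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimax error, over all differentially private algorithms, of Gaussian linear regression with unknown covariance when $d/n\to\delta\in(0,1)$. The familiar rate $\delta+\delta^2/\eps^2$ turns out to be only the first term of an exponential: the optimal excess error, in units of the noise variance, is
\[
\exp\bigl(\Theta(\delta+\delta^2/\eps^2)\bigr)-1 .
\]
Thus $n=1.01d$ samples give bounded error at every constant privacy level, with no assumption on the covariance or the coefficients. However, once $n$ falls below $d/\eps$, every algorithm is exponentially worse than one that knows the covariance. Under approximate $\rho$-zCDP in the high-privacy limit we find the exact constant: the optimal error is $\exp\bigl((1+o(1))\log^2(1-\delta)/2\rho\bigr)$. At any fixed signal strength, in both linear and logistic regression, the same exponent limits the fraction of the signal that a private algorithm can recover.

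Our algorithms deliberately break affine equivariance, and we prove that this is necessary. They are not computationally efficient. Our lower bounds come from a membership test that follows one sample's residual through a chain of nested regressions.
\end{abstract}

\section{Introduction}

When the dimension $d$ is comparable to the sample size $n$, estimation error tends to a constant, and the question is how this constant depends on $\delta=\lim d/n$. Dwork, Tankala and Zhang \cite{DTZ24} brought this question to differential privacy. They computed the limiting error of objective perturbation, output perturbation and noisy gradient descent on isotropic data. Their work leaves open what the \emph{best} private algorithm can do.

Consider the example with which they begin. We observe $n$ samples $x\sim\cN(0,\Sigma)$, $y=\ip{x}{\beta}+\cN(0,\sigma^2)$, and measure error by $\norm{\hb-\beta}_\Sigma^2/\sigma^2$, where $\norm{u}_\Sigma^2=u^\top\Sigma u$. Least squares has error $\delta/(1-\delta)$ for all $\beta$ and $\Sigma$. The $(\eps,\pd)$-differentially private algorithm of Liu, Kong and Oh \cite{LKO22} also needs no knowledge of $\beta$ or $\Sigma$. Up to logarithms, its error is
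\begin{equation}\label{eq:rate}
\frac dn+\frac{d^2}{n^2\eps^2},
\end{equation}
matching the lower bound of \cite{CWZ21}. But this guarantee requires $\delta$ to be a small multiple of $\eps$. As \cite{DTZ24} point out, it says nothing at a given $\delta$, even for $\eps=1$ and $\pd=1/n^2$.

There are two natural guesses about what happens for larger $\delta$. Perhaps \eqref{eq:rate} remains correct, or perhaps $d/\eps$ samples are needed for any finite error. We show that both guesses are wrong.

\subsection{Results Overview}

Throughout, $\delta\le\delta_0$ for an arbitrary fixed $\delta_0<1$, implied constants depend only on $\delta_0$, and $\pd=1/\mathrm{poly}(n)$. We write
\[
L=\log\frac1{1-\delta}.
\]

\subsubsection{The Minimax Error of Linear Regression}

Let $R(\delta,\eps)$ be the infimum of the errors that an $(\eps,\pd)$-differentially private algorithm can guarantee with probability $1-o(1)$, uniformly over $\beta$ and $\Sigma$.

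\begin{theorem}[Informal Version of Theorems \ref{thm:lower}(a) and \ref{thm:upper}]\label{thm:i1}
For all $0<\delta\le\delta_0$ and $0<\eps\le1$,
\[
\log\bigl(1+R(\delta,\eps)\bigr)=\Theta\Bigl(\delta+\frac{\delta^2}{\eps^2}\Bigr).
\]
If the algorithm is told $\Sigma$, then error $O(\delta+\delta^2/\eps^2)$ is achievable on the same range.
\end{theorem}

For $\delta\lesssim\eps$ this is the rate \eqref{eq:rate}. The new content is the range $\delta\gg\eps$. There, the upper bound shows that privacy does not move the threshold for finite error, which stays at $\delta=1$. The lower bound replaces $\delta^2/\eps^2$ by its exponential, and so separates known from unknown covariance. It already holds when $\norm\beta_\Sigma/\sigma$ and the condition number of $\Sigma$ are bounded by a large constant that does not depend on $n$.

\subsubsection{The Exact Exponent}

For zero-concentrated differential privacy (zCDP), we find the constant in the exponent at every $\delta$.

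\begin{theorem}[Informal Version of Theorems \ref{thm:lower}(b) and \ref{thm:sharp}]\label{thm:i2}
Let $n^{-1/100}\le\rho=o(1/\log n)$. The minimax error under $\pd$-approximate $\rho$-zCDP is
\[
\exp\Bigl((1+o(1))\frac{L^2}{2\rho}\Bigr).
\]
The lower bound also holds for constant $\rho$, with an $o(1)$ term that vanishes as $\rho\to0$.
\end{theorem}

The condition $\rho=o(1/\log n)$ is the one under which the standard conversion from zCDP gives $(o(1),1/\mathrm{poly}(n))$-differential privacy.

\subsubsection{Linear and Logistic Regression at Fixed Signal Strength}

If the signal strength $\kappa=\norm\beta_\Sigma$ is a constant, as in \cite{DTZ24}, then the estimator $0$ has squared error $\kappa^2$, and one asks how much better an algorithm can do. Let
\[
\corr(\hb,\beta)=\frac{(\hb^\top\Sigma\beta)^2}{\norm{\hb}_\Sigma^2\norm\beta_\Sigma^2},
\qquad\text{so that}\qquad
\norm{\hb-\beta}_\Sigma^2\ge\kappa^2\bigl(1-\corr(\hb,\beta)\bigr),
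\]
with $\corr(0,\beta)=0$.

\begin{theorem}[Informal Version of Theorems \ref{thm:lower}(c) and \ref{thm:upper}]
Fix $\delta$, $\kappa$ and $\sigma$. In both linear and logistic regression, no $(\eps,\pd)$-differentially private algorithm can guarantee correlation above $\exp\bigl(-(1-o_\eps(1))L^2/\eps^2\bigr)$ as $\eps\to0$. For linear regression this is tight up to the constant in the exponent.
\end{theorem}

\subsubsection{Affine Equivariance Must Be Broken}

The problem is invariant under linear changes of the features. Estimators built from residuals, leverages and Mahalanobis norms, such as those of \cite{LKO22,BHH24}, inherit this symmetry. It prevents them from covering the range of Theorem~\ref{thm:i1}.

\begin{theorem}[Informal Version of Proposition \ref{prop:equiv}]
An affine-equivariant $(\eps,\pd)$-differentially private algorithm fails with constant probability whenever $\delta>1-e^{-\eps}$.
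\end{theorem}

Our results have limitations. The algorithms do not run in polynomial time, and their accuracy is proved for Gaussian features. We do not prove the upper bound of Theorem~\ref{thm:i2} for constant $\rho$, or any upper bound for logistic regression. The exact optimal error at fixed $(\delta,\eps)$ remains open.

\subsection{Technical Overview}

The exponent has a short heuristic explanation. Even when $n=1.01d$, a \emph{single} least squares coefficient is stable under deletions. We therefore release the last coefficient with noise, subtract its contribution from the labels, discard that feature, and repeat. This needs no knowledge of $\Sigma$ beyond one scale per step.

The catch is that the noise in each released coefficient acts as label noise in all later steps. Suppose that, with $k$ features left, we add enough noise to multiply the residual variance by $1+\lambda/(n-k)$. This costs a typical sample $1/(2\lambda(n-k))$ in zCDP. Since $\sum_{k\le d}1/(n-k)\to L$, the final error is about $e^{\lambda L}$ and the total cost is $\rho=L/2\lambda$. Eliminating $\lambda$ gives $\exp(L^2/2\rho)$.

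Privacy must hold on all data sets. In Section~\ref{sec:sharp} we prove a general lemma that turns typical per-sample costs into a worst-case guarantee, losing only a factor $1+o(1)$. For constant $\eps$ those costs do not concentrate well enough, so Section~\ref{sec:upper} uses an exponential mechanism instead. Its target region is a product of $B$ ellipsoids with geometrically varying radii. Changing a constant fraction of the data inflates the volume of a single ellipsoid by $e^{O(d)}$, but inflates this product by only $e^{O(d/\sqrt B)}$. The mechanism can absorb a factor $e^{c\eps n}$, so $B\approx\delta^2/\eps^2$ suffices.

The lower bound in Section~\ref{sec:lower} shows that the multiplicative growth is unavoidable. We regress the algorithm's residual vector on longer and longer prefixes of the features, and track the standardized squared residual of one sample. For a member of the data set, it averages to exactly $1$ at every stage. For a fresh sample it is larger on average. We find weights for the stages under which the total excess is at least $2L$ whatever the algorithm does, while the variance is about $4\Lambda$, where $e^\Lambda$ is the error. Privacy then forces $(2L)^2/4\Lambda\lesssim2\rho$.

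\subsection{Related Work}

After \cite{DTZ24}, Bombari, Luo, Seroussi and Mondelli \cite{BLSM25} showed that the analogue of \eqref{eq:rate} is the minimax rate under zCDP for well-conditioned data and small $\delta$. They also derived scaling laws for private gradient descent under power-law spectra. Sharp asymptotics for private PCA appear in \cite{YD25}. The covariance-agnostic estimators of \cite{BGSUZ21,LKO22,BHS23,BHH24}, for means and for regression, all need $n\gtrsim d/\eps$. Gaucher et al.\ \cite{GLSUZ26} prove polynomial separations between known and unknown covariance for private mean estimation, and show that about $d$ samples are necessary for finite Mahalanobis error. The release of a single coefficient is studied in \cite{ADT25,BLMS26}. We know of no earlier exponential lower bound for our problem, and no earlier covariance-agnostic guarantee of bounded error for $d<n\ll d/\eps$.

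Our lower bound is a tracing argument in the tradition of \cite{BUV14,DSSUV15,CWZ21}. Random covariances were used in such arguments by \cite{KMS22,GLSUZ26}. The idea that triangular equivariance can beat full linear equivariance goes back to James and Stein \cite{JS61}, and barriers to equivariance in robust statistics appear in \cite{CC23}.

Section~\ref{sec:upper} follows the template of \cite{BGSUZ21,LKO22}, which combines propose-test-release \cite{DL09} with a truncated exponential mechanism \cite{MT07}. Its score is of inverse sensitivity type \cite{AD20,HKMN23}. The target region and its volume bound are new. Section~\ref{sec:sharp} draws on deletion-based mechanisms \cite{LRSS25}, stable soft weights \cite{BHS23} and individual privacy accounting \cite{FZ21}.

\section{Preliminaries}

We let $n\to\infty$ with $d/n\to\delta\in(0,\delta_0]$. The letters $c,C$ denote positive constants that depend only on $\delta_0$ and may change between occurrences. An event holds \emph{a.a.s.}\ if it has probability $1-o(1)$, and \emph{with overwhelming probability} if it has probability $1-n^{-\omega(1)}$.

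In both models $x\sim\cN(0,\Sigma)$ with $\Sigma\succ0$. In the \emph{linear model}, $y=\ip x\beta+\sigma\zeta$ for an independent $\zeta\sim\cN(0,1)$. We take $\sigma$ to be known and rescale so that $\sigma=1$. In the \emph{logistic model}, $y\sim\mathrm{Bernoulli}(1/(1+e^{-\ip x\beta}))$. An algorithm may output $\bot$, which counts as failure. It \emph{achieves error $r$} if $\norm{\hb-\beta}_\Sigma^2\le r$ a.a.s.\ on $n$ samples, uniformly over the parameters under consideration. Achieving a correlation is defined in the same way.

\subsection{Differential Privacy}

A data set is a finite multiset, whose repeated points we treat as distinct. Two data sets are \emph{adjacent} if they have the form $D$ and $D+z$. The number $n$ is a public parameter, but privacy must hold for data sets of every size and content. We fix $\pd=n^{-a}$ for an arbitrary constant $a\ge2$.

\begin{definition}[\cite{DMNS06,BS16}]
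An algorithm $M$ is \emph{$(\eps,\pd)$-DP} if $\Pr[M(D)\in E]\le e^\eps\Pr[M(D')\in E]+\pd$ for all adjacent $D,D'$ and events $E$. It is \emph{$\pd$-approximate $\rho$-zCDP}, or \emph{$\rho$-private} for short, if for all adjacent $D,D'$ there are distributions $P,P'$ such that the laws of $M(D),M(D')$ dominate the measures $(1-\pd)P,(1-\pd)P'$, and both R\'enyi divergences of order $\alpha$ between $P$ and $P'$ are at most $\alpha\rho$, for all $\alpha>1$.
\end{definition}

Every $(\eps,\pd)$-DP algorithm is $\eps^2/2$-private \cite[Section 8]{BS16}. Our lower bounds use only the order $\alpha=2$. Put $\chi=(e^{2\rho}-1)^{1/2}$. By Cauchy--Schwarz, a $\rho$-private $M$ satisfies, for adjacent $D,D'$ and bounded $\phi$,
\begin{equation}\label{eq:chi}
\E\phi(M(D))-\E\phi(M(D'))\le\chi\sqrt{\E\phi(M(D))^2}+2\pd\sup|\phi|.
\end{equation}
This inequality is preserved by post-processing and by averaging over auxiliary randomness.

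The \emph{deficit} of a subset $A\subseteq D$ is $\max\{|D|,n\}-|A|$. Two subsets of deficit at most $s$ share at least $n-2s$ points. If a property of data sets passes to subsets, then the least deficit of a subset with that property changes by at most $1$ between adjacent data sets.

\subsection{Mathematical Miscellany}

\paragraph{Blocks.} We often split the coordinates into consecutive blocks of sizes $m_1,m_2,\dots$ and put $d_k=m_1+\dots+m_k$. Subscripts $k$, $<k$ and $\le k$ then refer to blocks. For a data matrix, $\Pi_k$ is the orthogonal projection onto the span of the columns in the first $k$ blocks, and $\Pi_0=0$.

\paragraph{Least Squares.} We use two standard consequences of the Woodbury identity. Consider a regression with design $X$, Gram matrix $H=X^\top X$, hat matrix $\Pi$ and residual vector $r$.
\begin{enumerate}[(LS1)]
\item Add a point $x$ with prediction error $r_0$, and let $h=x^\top H^{-1}x$. Its new residual is $r_0/(1+h)$, and the residual sum of squares increases by $r_0^2/(1+h)$.
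\item Delete a set $T$ of rows. The coefficient vector decreases by $H^{-1}X_T^\top(I-\Pi_{TT})^{-1}r_T$, and the residual sum of squares decreases by $r_T^\top(I-\Pi_{TT})^{-1}r_T$.
\end{enumerate}

\paragraph{Gaussian Matrices.} Let $G$ be an $N\times m$ standard Gaussian matrix with $N\ge m$. With probability at least $1-2e^{-t^2/2}$, all its singular values are within $\sqrt m+t$ of $\sqrt N$ \cite{Ver18}. For $m\ge2$, by \cite[Proposition A.3]{HMT11},
\begin{equation}\label{eq:small}
\Pr[s_{\min}(G)\le t]\le\Bigl(\frac{et\sqrt N}{N-m+1}\Bigr)^{N-m+1}.
\end{equation}

\section{Lower Bounds for Linear and Logistic Regression}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Fix $\eta\in(0,1)$ and $\kappa>0$, and let $M$ be $\rho$-private.
\begin{enumerate}[(a)]
\item Let $\rho=\eps^2/2$ for a constant $\eps\le1$. If $M$ achieves a constant error $r$ in the linear model, then $\log(1+r)\ge c(\delta+\delta^2/\eps^2)$.
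\item There is $\rho_0=\rho_0(\delta,\eta)>0$ such that, if $n^{-1/100}\le\rho\le\rho_0$, then $M$ does not achieve error $\exp((1-\eta)L^2/2\rho)$ in the linear model.
\item There is $\rho_0=\rho_0(\delta,\eta,\kappa)>0$ such that, if $n^{-1/100}\le\rho\le\rho_0$, then $M$ does not achieve correlation $\exp(-(1-\eta)L^2/2\rho)$ on $\{\norm\beta_\Sigma=\kappa\}$, in either the linear or the logistic model.
\end{enumerate}
For constant $\rho$, all three parts hold even when $\norm\beta_\Sigma$ and the condition number of $\Sigma$ are restricted to be at most a suitable constant independent of $n$.
\end{theorem}

All three parts follow from one statement about unlabeled data: a private algorithm cannot find a linear combination of the coordinates that is poorly explained by the early coordinates.

\paragraph{The Prior.} Let $B\le n^{1/5}$. Split $p\le(1+\delta_0)n/2$ coordinates into $B+1$ nonempty blocks of size at most $n/B$. Draw independent matrices $\Gamma_k\in\R^{d_{k-1}\times m_k}$ with i.i.d.\ $\cN(0,\tau_k^2/n)$ entries. Given these, a sample $z\in\R^p$ is generated by
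\[
z_1=g_1,\qquad z_k=\Gamma_k^\top z_{<k}+g_k\quad(2\le k\le B+1),\qquad g\sim\cN(0,I_p).
\]
Let $\Sigma_z$ be its covariance. For a data set with matrix $Z$ and a vector $v\in\R^p$, define the residual sums of squares $V_k=\norm{(I-\Pi_k)Zv}^2$. Thus $V_0\ge\dots\ge V_B\ge V_{B+1}=0$.

\begin{proposition}\label{prop:core}
There are $\tau_2,\dots,\tau_{B+1}$, depending only on $B$ and $\delta_0$, with the following property. Let $D$ consist of $n$ samples as above, and let $v=M(D)\in\R^p\cup\{\bot\}$, where $M$ satisfies \eqref{eq:chi} with $\chi\le2$. Let $\Lambda$ be bounded away from $0$, and put $L_n=\log\frac n{n-d_B}$. Then
\[
2L_n\Pr\bigl[v\ne\bot,\ 0<V_0\le e^\Lambda V_B\bigr]\le\chi\cdot\min\bigl\{2\sqrt\Lambda+C,\ C(\sqrt\Lambda+L_n)\bigr\}+\frac{C(1+\Lambda)}{\sqrt B}+o(1).
\]
\end{proposition}

When the last block is the label and $v=(-\hb,1)$, the ratio $V_0/V_B$ is the training error of $\hb$ divided by that of least squares. So the exponential lower bound applies to training error as well.

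\subsection{Proof of Proposition~\ref{prop:core}}

We may assume $\Lambda\le\sqrt B$, since otherwise the bound is trivial.

\subsubsection{Step 1: The Law of a Fresh Sample}

Let $Z$ be the matrix of $D$, and let $z$ be one more sample. Define
\begin{gather*}
H_k=Z_{\le k}^\top Z_{\le k},\qquad \hG_k=H_{k-1}^{-1}Z_{<k}^\top Z_k,\qquad E_k=Z_k-Z_{<k}\hG_k,\qquad S_k=E_k^\top E_k,\\
h_k=z_{\le k}^\top H_k^{-1}z_{\le k},\qquad \nu_k=\frac n{n-d_{k-1}}\in[1,C],
\end{gather*}
with $E_1=Z_1$ and $h_0=0$. Given the $\Gamma_j$, the matrix $S_k$ is standard Wishart with $n-d_{k-1}$ degrees of freedom. Also, $h_{k-1}$ is a ratio of independent chi-squared variables with $d_{k-1}$ and $n-d_{k-1}+1$ degrees of freedom. Since $B^{-2}\ge n^{-2/5}$, with overwhelming probability we have, for all $k$,
\begin{equation}\label{eq:good}
\begin{gathered}
\norm{\Gamma_k}\le3\tau_k,\qquad cn\Sigma_z\preceq Z^\top Z\preceq4n\Sigma_z,\\
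\norm{\nu_kS_k/n-I}\le C/\sqrt B,\qquad 1+h_{k-1}=\nu_k(1+O(B^{-2})).
\end{gathered}
\end{equation}

The likelihood factors over $k$. Hence, given $D$, the columns of all the $\Gamma_k$ are independent Gaussians. Those of $\Gamma_k$ have covariance $\widetilde H_{k-1}^{-1}$, where $\widetilde H_{k-1}=H_{k-1}+n\tau_k^{-2}I$, and the mean of $\Gamma_k$ is
\[
\tG_k=\hG_k-n\tau_k^{-2}\widetilde H_{k-1}^{-1}\hG_k .
\]
Given $D$, the pair $(v,z_{<k})$ is independent of $\Gamma_k$. Therefore
\begin{equation}\label{eq:pred}
z_k\mid(D,v,z_{<k})\ \sim\ \cN\bigl(\tG_k^\top z_{<k},\ (1+\tilde h_{k-1})I\bigr),\qquad \tilde h_{k-1}=z_{<k}^\top\widetilde H_{k-1}^{-1}z_{<k}.
\end{equation}

We now choose the $\tau_k$ in order. On \eqref{eq:good}, the covariance of $z_{<k}$ has spectrum in $[1/K_k,K_k]$, for a number $K_k$ that depends only on $\tau_2,\dots,\tau_{k-1}$. It follows that $H_{k-1}\succeq(cn/K_k)I$ and $\norm{\hG_k}\le3\tau_k+C\sqrt{K_k}$. So we can take $\tau_k$ large enough that, on \eqref{eq:good},
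\begin{equation}\label{eq:flat}
n\tau_k^{-2}I\preceq B^{-2}H_{k-1},\qquad \sqrt{K_k}\,\norm{\tG_k-\hG_k}\le B^{-2}.
\end{equation}

\subsubsection{Step 2: Gaussian Approximation of the Residuals}

For a data set $A$, a point $z\in A$ and a vector $v$ with $V_B>0$, define the \emph{standardized residuals}
\[
\xi_k(A,z,v)=\sqrt{|A|/V_k}\ \cdot\ \bigl((I-\Pi_k)Zv\bigr)_z,\qquad 0\le k\le B,
\]
where $Z$, $\Pi_k$ and $V_k$ are computed from $A$. The average of $\xi_k^2$ over $z\in A$ is exactly $1$.

In the next lemma, $V_k$ is computed from $(D,v)$ with $v=M(D)$, and $V_k^+$ from $(D+z,v)$. We set $a_k=(V_{k-1}-V_k)^{1/2}$ and work on the event $\{v\neq\bot,\ V_B>0\}$.

\begin{lemma}\label{lem:gauss}
There are i.i.d.\ standard Gaussians $\gamma_1,\dots,\gamma_{B+1}$, independent of $(D,v)$, such that
\[
\bx_k=\frac1{\nu_{k+1}\sqrt{V_k}}\sum_{j>k}\nu_ja_j\gamma_j
\qquad\text{satisfies}\qquad
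\norm{\xi_k(D+z,z,v)-\bx_k}_{L^4}\le\frac C{\sqrt B}
\]
for $0\le k\le B$. With overwhelming probability, $V_k^+=V_k(1+O(n^{-0.9}))$ for all these $k$.
\end{lemma}

\begin{proof}
Let $w_j=z_j-\hG_j^\top z_{<j}$. The map $z\mapsto w$ is linear and invertible, so $\ip zv=\sum_j\ip{w_j}{u_j}$ for vectors $u_j$ determined by $(D,v)$. Then $Zv=\sum_jE_ju_j$ is an orthogonal decomposition, and $a_j^2=u_j^\top S_ju_j$. When $Zv$ is regressed on the first $k$ blocks, the prediction error at $z$ is $r_k=\sum_{j>k}\ip{w_j}{u_j}$.

By \eqref{eq:pred},
\[
\ip{w_j}{u_j}=(1+\tilde h_{j-1})^{1/2}\norm{u_j}\,\gamma_j+\ip{(\tG_j-\hG_j)u_j}{z_{<j}},
\]
where $\gamma_j$ is standard Gaussian given $(D,v,z_{<j})$. (If $u_j=0$, take a fresh Gaussian.) Multiply by $\sqrt n$ and use \eqref{eq:good} and \eqref{eq:flat}. The first term becomes $\nu_ja_j(1+\theta_j+O(B^{-2}))\gamma_j$, where $\theta_j=O(B^{-1/2})$ is determined by $(D,v)$. Given $(D,v)$ and the $\Gamma_i$, the second term becomes a centered Gaussian with standard deviation at most $CB^{-2}a_j$.

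Sum over $j>k$. Since $\sum_{j>k}a_j^2=V_k$, the terms $\nu_ja_j\theta_j\gamma_j$ contribute $C\sqrt{V_k/B}$ in $L^4$, by independence. The other errors contribute $C\sqrt{V_k}/B$, by the triangle inequality. Thus, on \eqref{eq:good}, $\sqrt{n/V_k}\,r_k$ is within $C/\sqrt B$ of $\nu_{k+1}\bx_k$ in $L^4$.

Next, $r_k=\ip z{v'}$ for a vector $v'$ determined by $(D,v)$, and $V_k=\norm{Zv'}^2\ge cn\norm{v'}_{\Sigma_z}^2$. So $r_k^2\le n^{-0.9}V_k$ with overwhelming probability. By (LS1),
\[
V_k^+=V_k+\frac{r_k^2}{1+h_k},\qquad \xi_k(D+z,z,v)=\sqrt{\frac{n+1}{V_k^+}}\cdot\frac{r_k}{1+h_k}.
\]
Both claims follow, because $1+h_k=\nu_{k+1}(1+O(B^{-2}))$. The exceptional events contribute negligibly, since $|\xi_k|\le\sqrt{n+1}$ always.
\end{proof}

\subsubsection{Step 3: Mean and Variance of the Test}

For $1\le k\le B$ let $t_k=1-V_k/V_{k-1}$, and put $\ell=\log(V_0/V_B)$. Then $\sum_kt_k\le\ell$. Define
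\[
\bar\Phi=\bx_0^2-\bx_B^2+\sum_{k=1}^Bt_k(\bx_k^2-1).
\]

\begin{lemma}\label{lem:moments}
Conditionally on $(D,v)$,
\[
\E\bar\Phi\ge\max\{0,\ 2L_n-C\ell/B\},\qquad \norm{\bar\Phi}_{L^2}\le\min\bigl\{2\sqrt\ell+C,\ C(\sqrt\ell+L_n)\bigr\}.
\]
\end{lemma}

\begin{proof}
Let $e_k=\E\bx_k^2-1\in[0,C]$ and $\omega_k=(\nu_{k+1}/\nu_k)^2-1\in[0,C/B]$. Then $e_B=0$ and $2L_n\le\sum_{k=1}^B\omega_k\le CL_n$. Separating the term $j=k$ in $\bx_{k-1}$ gives
\[
1+e_{k-1}=t_k+(1-t_k)(1+\omega_k)(1+e_k).
\]
Equivalently, $e_{k-1}-e_k+t_ke_k=\omega_k(1-t_k)(1+e_k)$. Summing over $k$,
\begin{equation}\label{eq:mean}
\E\bar\Phi=e_0+\sum_kt_ke_k=\sum_k\omega_k(1-t_k)(1+e_k)\in[2L_n-C\ell/B,\ CL_n].
\end{equation}
This proves the first claim, and also shows $\sum_kt_ke_k\le C$.

For $k\le l$,
\[
\Cov(\bx_k,\bx_l)^2=\frac{\nu_{l+1}^2}{\nu_{k+1}^2}(1+e_l)^2\frac{V_l}{V_k}\le\Bigl(1+Ce_l+C\,\frac{l-k}B\Bigr)\frac{V_l}{V_k}.
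\]
Since $t_k/V_k=1/V_k-1/V_{k-1}$ and $t_lV_l\le V_{l-1}-V_l$, we have $\sum_{k\le j}t_k/V_k\le1/V_j$ and $\sum_{l>j}t_lV_l\le V_j$. In particular,
\[
\sum_{k\le l}(l-k)t_kt_l\frac{V_l}{V_k}=\sum_{j=1}^{B-1}\Bigl(\sum_{k\le j}\frac{t_k}{V_k}\Bigr)\Bigl(\sum_{l>j}t_lV_l\Bigr)\le B.
\]
Therefore
\[
\Var\Bigl(\sum_kt_k\bx_k^2\Bigr)\le4\sum_{k\le l}t_kt_l\Cov(\bx_k,\bx_l)^2\le4\sum_lt_l(1+Ce_l)+C\le4\ell+C.
\]
The cruder bound $\Cov(\bx_k,\bx_l)^2\le CV_l/V_k$ shows that this variance is also at most $C\ell$.

Finally, $\bx_B=\gamma_{B+1}$. In $\bx_0$, the coefficient of $\gamma_{B+1}$ is $e^{L_n-\ell/2}$, and the other terms have variance at most $C(1-e^{-\ell})$. So $\norm{\bx_0^2-\bx_B^2}_{L^2}\le C\min\{1,L_n+\sqrt\ell\}$. Combining these bounds with \eqref{eq:mean} proves the second claim.
\end{proof}

\subsubsection{Putting Steps 1, 2, and 3 Together}

Let $f$ equal $1$ on $[0,\Lambda]$, vanish beyond $\Lambda+\min\{1,\Lambda\}$, and be linear in between. The membership test is
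\[
\phi(A,z,v)=f(\ell)\Bigl(\xi_0^2-\xi_B^2+\sum_{k=1}^Bt_k(\xi_k^2-1)\Bigr),
\]
where $\ell$ and $t_k$ are computed from $(A,v)$. We set $\phi=0$ if $v=\bot$ or $V_B=0$. For every $A$ and $v$, the average of $\phi$ over $z\in A$ is zero. The $n+1$ samples are exchangeable, so
\[
\E\,\phi(D+z,z,M(D+z))=0.
\]
Let $\phi_{\mathrm{out}}=\phi(D+z,z,M(D))$. We have $|\phi|\le(n+1)(\Lambda+2)=o(1/\pd)$. Applying \eqref{eq:chi} for each $(D,z)$, followed by Jensen's inequality, gives
\[
\E\phi_{\mathrm{out}}\le\chi\norm{\phi_{\mathrm{out}}}_{L^2}+o(1).
\]
By Lemma~\ref{lem:gauss}, computing $\ell$ and $t_k$ from $D$ instead of $D+z$ changes each by $O(n^{-0.9})$, with overwhelming probability. Also, $\sum_kt_k\le\Lambda+2$ whenever either version of $f(\ell)$ is nonzero. The same lemma therefore gives
\[
\norm{\phi_{\mathrm{out}}-f(\ell)\bar\Phi}_{L^2}\le C(1+\Lambda)/\sqrt B+o(1).
\]
The proposition now follows from Lemma~\ref{lem:moments}. \qed

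\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Parts (a) and (b).} Split the $d$ features into $B$ blocks of nearly equal size, and let the last block be the label. The prior then produces a linear model with $\beta=\Gamma_{B+1}$, and $L_n\to L$. If $B$ is constant, then on \eqref{eq:good} both $\norm\beta_\Sigma$ and the condition number of $\Sigma$ are bounded by a constant. Suppose that $M$ achieves error $r$.

Given $D$ and $\hb$, the quantity $\norm{\hb-\beta}^2_{\widetilde H_B}$ is noncentral chi-squared with $d$ degrees of freedom, so it is a.a.s.\ at least $d/2$. Since $\widetilde H_B\preceq8n\Sigma$, we get $r\ge\delta/20$. Now put $v=(-\hb,1)$. Then a.a.s.\ $V_B\ge cn$ and
\[
V_0-V_B\le2\norm{X(\hb-\beta)}^2+2\norm{\Pi_B(y-X\beta)}^2\le8nr+4d.
\]
So the event in Proposition~\ref{prop:core} holds a.a.s.\ with $\Lambda=\log(1+Cr)\le C\log(1+r)$.

For (a), the bound $r\ge\delta/20$ suffices unless $\eps$ is below a small constant. We may also assume $\log(1+r)\le\delta+\delta^2/\eps^2$. Choose $B=B(\delta,\eps)$ so that $C(1+\Lambda)/\sqrt B\le L/2$. Since $\chi\le2\eps$, the proposition gives $2L\le C\eps(\sqrt\Lambda+L)+L/2$. Hence $\Lambda\ge cL^2/\eps^2\ge c\delta^2/\eps^2$, which together with $r\geq\delta/20$ proves (a).

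For (b), take $B=\lceil\rho^{-3}\rceil$ and $r=\exp((1-\eta)L^2/2\rho)$. Since $\chi=\sqrt{2\rho}\,(1+O(\rho))$, the proposition gives $2L\le2\sqrt{1-\eta}\,L+O(\sqrt\rho)+o(1)$. This is false for small $\rho$.

\paragraph{Part (c).} Take $B=\lceil\rho^{-3}\rceil$, and let $z\in\R^{d-1}$ follow the prior with $B+1$ blocks of nearly equal size. Draw $b\sim\cN(0,\tau^2I_{d-1}/n)$, with $\tau$ so large that $n\tau^{-2}I\preceq Z^\top Z$ on \eqref{eq:good}. For each sample draw $g'\sim\cN(0,1)$, set $x=(z,\ip bz+g')$, and generate $y$ from the linear predictor $\kappa g'$. This is the required model, with $\beta=\kappa(-b,1)$ and $\norm\beta_\Sigma=\kappa$. For constant $B$, the condition number is again a.a.s.\ bounded by a constant.

Write the output of $M$ as $\hb=(\theta,s)\in\R^{d-1}\times\R$, and let $v=\theta+sb$. Then $\ip x{\hb}=\ip zv+sg'$, so
\[
\corr(\hb,\beta)=\frac{s^2}{s^2+\norm v_{\Sigma_z}^2}.
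\]
The map from the samples $z$ to $v$, which draws $b$, $g'$ and $y$ internally, satisfies \eqref{eq:chi}. If $M$ achieves correlation $q$, then a.a.s.\ $s\ne0$ and $V_0\le4ns^2/q$.

We next bound $V_B=v_{B+1}^\top S_{B+1}v_{B+1}$ from below. Taking Schur complements in \eqref{eq:good} gives $cnI\preceq S_{B+1}\preceq4nI$. The negative log-density of $(g',y)$ has second derivative in $g'$ between $1$ and $J=1+\kappa^2$. So, given the labeled data, the negative log-posterior of $b$ is convex with Hessian at most $2JZ^\top Z$.

Write $Zb=\sum_kE_kb_k'$, where $b'_{B+1}=b_{B+1}$, and condition also on $b_1',\dots,b_B'$. The Hessian in $b_{B+1}$ is then at most $2JS_{B+1}\preceq8JnI$. Expanding at the mode shows that the conditional density is at most $(4Jn/\pi)^{m/2}$, where $m=m_{B+1}\ge\delta n/3B$. A ball of radius $t$ in $\R^m$ has volume at most $(2\pi et^2/m)^{m/2}$. So every ball of squared radius $cm/(Jn)$ has posterior mass at most $2^{-m}$. Since $\hb$ is independent of $b$ given the data, a.a.s.
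\[
V_B\ge cns^2\norm{b_{B+1}+\theta_{B+1}/s}^2\ge\frac{c\delta ns^2}{JB}.
\]

Thus Proposition~\ref{prop:core} applies with $\Lambda=\log(CJB/\delta q)$ and $L_n=L-O(1/B)+o(1)$. For $q=\exp(-(1-\eta)L^2/2\rho)$ and small $\rho$, we have $\Lambda\le(1-\eta/2)L^2/2\rho$. This gives the same contradiction as in (b). \qed

\subsection{Affine-Equivariant Algorithms}

Call $M$ \emph{affine-equivariant} if $M(XU,y+Xb)$ has the law of $U^{-1}(M(X,y)+b)$ for all invertible $U$ and all $b$, where these maps fix $\bot$.

\begin{proposition}\label{prop:equiv}
In the linear model, an affine-equivariant $(\eps,\pd)$-DP algorithm satisfies $\Pr[M(D)\ne\bot]\le e^\eps(1-\delta)+o(1)$.
\end{proposition}

\begin{proof}
We may take $\Sigma=I$ and $\beta=0$. Write $X=QH^{1/2}$ with $H=X^\top X$, and $y=Qg+y^\perp$ with $g=Q^\top y$. Then $H$, $g\sim\cN(0,I_d)$ and $(Q,y^\perp)$ are independent. By equivariance we may write $\hb=H^{-1/2}(u+g)$, where $u=M(Q,y^\perp)$. When $u\ne\bot$, up to factors that tend to $1$ in probability,
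\[
\norm{y-X\hb}^2=n-d+\norm u^2,\qquad 1+\norm{\hb}^2=\frac{n+\norm u^2}{n-d}.
\]
So the mean squared error on a fresh sample $z$ is at least $(1-o(1))/(1-\delta)$ times that on $D$. Let $v=(-\hb,1)$ and $\phi=\min\{T,\xi_0(D+z,z,v)^2\}$, with $\phi=0$ on $\bot$. If $\hb=M(D)$, then
\[
\E\phi\ge\Pr[M(D)\ne\bot]\cdot\E\min\{T,\zeta^2/(1-\delta)\}-o(1),\qquad\zeta\sim\cN(0,1).
\]
If $\hb=M(D+z)$, then $\E\phi\le1$ by exchangeability. Privacy therefore bounds the first expectation by $e^\eps+T\pd$. Let $n\to\infty$ and then $T\to\infty$.
\end{proof}

\section{Privacy and Utility of a Block Exponential Mechanism}\label{sec:upper}

In this section $\eps\le1$ is constant. The algorithm has two constant parameters: a number $B$ of blocks, of sizes $\lfloor d/B\rfloor$ or $m=\lceil d/B\rceil$, and a radius $r>0$. Put $r_k=2^{B-k}r$, $N_0=\lceil(1+\delta_0)n/2\rceil$ and $s^\star=\lfloor(n-N_0)/2\rfloor\ge cn$.

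\paragraph{Target Regions.} Write $\Sigma=FF^\top$ with $F$ block lower triangular, and define
\[
\cK(\beta,\Sigma)=\bigl\{\theta\in\R^d:\ \norm{(F^\top(\theta-\beta))_k}\le r_k\text{ for all }k\bigr\}.
\]
Consider $N\ge N_0$ samples with a full-rank design $X$, and whiten it to $G=XF^{-\top}$. The projections $\Pi_k$ are the same for $X$ and $G$. Let $E_k=(I-\Pi_{k-1})G_k$ and $U_k=E_k(E_k^\top E_k)^{-1/2}$. Define a block upper triangular matrix $T$ and its deviations $\Delta_k$ by
\[
T_{kl}=\frac{U_k^\top G_l}{\sqrt{N-d_{k-1}}}\quad(l\ge k),\qquad \Delta_k=\norm{T_{kk}-I}+\sum_{l>k}2^{k-l}\norm{T_{kl}}.
\]
The factor $F$ is unique up to rotations within blocks, which affect neither $\cK$ nor $\Delta_k$.

\begin{definition}
For a large constant $C_1$, a data set $A$ \emph{fits} $(\beta,\Sigma)$ if:
\begin{enumerate}[(F1)]
\item every subset of $A$ of size at least $N_0$ has a full-rank design, with $\sum_k\Delta_k^2\le C_1$ and $\max_k\norm{T_{kk}^{-1}}\le C_1$;
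\item $\sum_{(x,y)\in A}(y-\ip x\beta)^2\le2n$;
\item for every $b\in\R^d$, at most $n/2+C_1\sqrt{nd}$ points of $A$ satisfy $(y-\ip x\beta)\ip xb>0$.
\end{enumerate}
The \emph{score} $s(\theta,D)$ is the least deficit of a subset of $D$ that fits some $(\beta,\Sigma)$ with $\theta\in\cK(\beta,\Sigma)$. Let $s(D)=\min_\theta s(\theta,D)$.
\end{definition}

Fitting passes to subsets, so both scores have sensitivity $1$. The level sets of the score are semialgebraic, and hence measurable. If $\Sigma$ is known, we allow only that $\Sigma$ in the definition of the score.

\begin{algo}\label{alg:exp}
If $s(D)>s^\star/2$ or $s(D)+\mathrm{Lap}(2/\eps)>s^\star/4$, output $\bot$. Otherwise output $\hb$ drawn from the density proportional to $e^{-\eps s(\theta,D)/4}\,\mathbf 1[s(\theta,D)\le s^\star]$.
\end{algo}

\begin{theorem}\label{thm:upper}
For suitable $B$ and $r$, and all large $n$, Algorithm~\ref{alg:exp} has the following properties.
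\begin{enumerate}[(a)]
\item \textbf{\emph{(Privacy)}} It is $(\eps,e^{-c\eps n})$-DP.
\item \textbf{\emph{(Utility)}} In the linear model it achieves error $R=\exp(C(\delta+\delta^2/\eps^2))-1$ over all $(\beta,\Sigma)$. If $\Sigma$ is known, it achieves error $R=C(\delta+\delta^2/\eps^2)$. In either case, it achieves correlation $\kappa^2/(\kappa^2+R)-o(1)$ on $\{\norm\beta_\Sigma=\kappa\}$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:upper}}

\subsubsection{Step 1: Gaussian Data Fit the Truth}

The point of (F1) is that $C_1$ does not depend on $B$. A choice of subset can distort a few blocks by a constant amount, but it cannot distort many.

\begin{lemma}\label{lem:fit}
A data set of $n$ samples from the linear model a.a.s.\ fits the true $(\beta,\Sigma)$.
\end{lemma}

\begin{proof}
Fix a subset of size $N\ge N_0$, so that $N-d\ge cn$ and $G$ is standard Gaussian. By rotational invariance, the blocks $T_{kl}$ are independent. For $l>k$, the entries of $T_{kl}$ are i.i.d.\ $\cN(0,1/(N-d_{k-1}))$. The eigenvalues of $\sqrt{N-d_{k-1}}\,T_{kk}$ are the singular values of an $(N-d_{k-1})\times m_k$ standard Gaussian matrix. Hence
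\[
\norm{T_{kl}-\mathbf 1[k=l]I}\le C(\sqrt m+\zeta_{kl})/\sqrt n
\]
for independent $\zeta_{kl}\ge0$ with $\E e^{\zeta_{kl}^2/4}\le3$. By Cauchy--Schwarz,
\[
\sum_k\Delta_k^2\le\frac Cn(Bm+Y),\qquad Y=\sum_{k\le l}2^{k-l}\zeta_{kl}^2.
\]
The weights $2^{k-l}$ are at most $1$ and sum to at most $2B$. Jensen's inequality gives $\E e^{Y/4}\le3^{2B}$, so $\Pr[Y>8n]\le3^{2B}e^{-2n}$. By \eqref{eq:small}, $\Pr[\norm{T_{kk}^{-1}}>C_1]\le e^{-2n}$ for large $C_1$. A union bound over the $2^n$ subsets proves (F1).

Condition (F2) is the law of large numbers. For (F3), the sets $\{(x,y):(y-\ip x{\beta'})\ip xb>0\}$, indexed by $(\beta',b)$, have VC dimension $O(d)$. So a.a.s., by uniform convergence \cite{Ver18},
\begin{equation}\label{eq:vc}
\text{the number of samples in each such set is within $C\sqrt{nd}$ of its mean.}
\end{equation}
For $\beta'=\beta$, the mean is at most $n/2$.
\end{proof}

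\subsubsection{Step 2: Comparing Target Regions}

\begin{lemma}\label{lem:compare}
Suppose that a data set of size $N\ge N_0$ fits both $(\beta,\Sigma)$ and $(\beta',\Sigma')$. Let $\theta\in\cK(\beta',\Sigma')$, $u=F^\top(\theta-\beta)$ and $q_k=\norm{u_k}/r_k$.
\begin{enumerate}[(a)]
\item If $r=1$, then $\max_kq_k\le C$ and $\sum_k(q_k-1)_+\le C\sqrt B$.
\item If $B=1$, then $\norm{\theta-\beta'}_\Sigma\le Cr$ and $\norm{\beta'-\beta}_\Sigma\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Primes denote quantities defined from $(\beta',\Sigma')$. By (F2), $\norm{X(\beta-\beta')}\le C\sqrt n$. If $B=1$, then (F1) makes both $\Sigma$ and $\Sigma'$ equivalent to $X^\top X/N$ up to constants. This proves (b).

For (a), observe that $\norm{(Tu)_k}=\norm{(\Pi_k-\Pi_{k-1})X(\theta-\beta)}/\sqrt{N-d_{k-1}}$, and the right side does not involve $\Sigma$. Hence
\begin{equation}\label{eq:Tu}
\norm{(Tu)_k}\le\norm{(T'u')_k}+C\le r_k(1+\Delta_k')+C.
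\end{equation}
Solving for $u_k$ gives $q_k\le C'+C_1\Delta_k\max_{l>k}q_l$ for a constant $C'$. Let $Q_k=\max\{2C',q_k,\dots,q_B\}$. Since $\max\{1,\frac12+t\}\le1+t^2$,
\[
Q_k\le Q_{k+1}\max\{1,\tfrac12+C_1\Delta_k\}\le Q_{k+1}(1+C_1^2\Delta_k^2).
\]
By (F1), $Q_1\le C$. Now write $u_k=(Tu)_k-((T-I)u)_k$ and use \eqref{eq:Tu} again to get
\[
q_k\le1+\Delta_k'+C/r_k+Q_1\Delta_k.
\]
Summing over $k$ and applying Cauchy--Schwarz to (F1) proves (a).
\end{proof}

\subsubsection{Step 3: The Volume Bound}

We choose the parameters so that, for every data set $D$,
\begin{equation}\label{eq:vol}
s(D)\le s^\star/2\quad\Longrightarrow\quad\vol\{s(\cdot,D)\le s^\star\}\le e^{\eps s^\star/16}\vol\{s(\cdot,D)\le s^\star/2\}.
\end{equation}
Let $A\subseteq D$ have deficit at most $s^\star/2$ and fit $(\beta,\Sigma)$. Then $\cK=\cK(\beta,\Sigma)$ lies in $\{s(\cdot,D)\le s^\star/2\}$. If $s(\theta,D)\le s^\star$, then the subset witnessing this shares at least $N_0$ points with $A$, so Lemma~\ref{lem:compare} applies to $\theta$. Let $\Upsilon=\log(\vol\{s(\cdot,D)\le s^\star\}/\vol\cK)$. There are three cases, in terms of a small constant $c_0$ and a large constant $C_2$.

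\begin{enumerate}[(i)]
\item \emph{$\delta\ge c_0\eps$ and $\Sigma$ is unknown.} Take $r=1$ and $B=\lceil C_2\delta^2/\eps^2\rceil$. Round each $(q_k-1)_+$ up to a multiple $j_k/B$ of $1/B$. This covers $\{s(\cdot,D)\le s^\star\}$ by at most $(CB)^B$ sets $\{q_k\le1+j_k/B\text{ for all }k\}$ with $\sum_kj_k/B\le C\sqrt B$. Each has volume at most $e^{Cm\sqrt B}\vol\cK$. So $\Upsilon\le Cd/\sqrt B$ for large $n$.
\item \emph{$\delta\ge c_0\eps$ and $\Sigma$ is known.} Take $B=1$ and $r=C_2\delta/\eps$. Since $\Sigma'=\Sigma$, we have $\norm{\theta-\beta}_\Sigma\le r+C$. So $\Upsilon\le Cd/r$.
\item \emph{$\delta<c_0\eps$.} Take $B=1$ and $r=\sqrt\delta+\delta/\eps$. Then $\norm{\theta-\beta}_\Sigma\le C$, so $\Upsilon\le d\log(C\eps/\delta)$.
\end{enumerate}
In each case $\Upsilon\le\eps s^\star/16$, which proves \eqref{eq:vol}.

\subsubsection{Putting Steps 1, 2, and 3 Together}

\paragraph{Privacy.} Let $D,D'$ be adjacent. If either has score above $s^\star/2$, then both runs output $\bot$ except with probability $e^{-c\eps n}$. Otherwise \eqref{eq:vol} applies to both, and the Laplace test is $\eps/2$-DP.

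By \eqref{eq:vol}, each sampling distribution gives mass at most $\iota=e^{-\eps s^\star/16}$ to the points of score exactly $s^\star$. At all other points, its unnormalized density is at most $e^{\eps/4}$ times the other one. So the normalizing constants are within a factor $e^{\eps/4}/(1-\iota)$ of each other, and the sampling step is $(\eps/2,C\iota)$-DP on this pair. Composition proves (a).

\paragraph{Utility.} By Lemma~\ref{lem:fit}, a.a.s.\ $D$ fits the truth, $s(D)=0$ and the test passes. The output has score at most $s^\star$, so Lemma~\ref{lem:compare} applies to it. In case (i), $\norm{\hb-\beta}_\Sigma^2\le C4^B\le\exp(C\delta^2/\eps^2)-1$. In case (ii), $\norm{\hb-\beta}_\Sigma^2\le(r+C)^2\le C\delta^2/\eps^2$.

Case (iii) is the classical range, where we use a standard depth argument. Let $\theta$ have score $s\le s^\star$, witnessed by $(\beta',\Sigma')$, and put $b=\beta-\beta'$. A sample satisfies $(y-\ip x{\beta'})\ip xb>0$ with probability $\frac12+\frac1\pi\arctan\norm b_\Sigma$ if $b\neq0$. Comparing \eqref{eq:vc} with (F3) for $\beta'$ gives $\arctan\norm b_\Sigma\le C(\sqrt\delta+s/n)$. With Lemma~\ref{lem:compare}(b), this yields $\norm{\theta-\beta}_\Sigma\le C(r+s/n)$.

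Write $s=tnr$. The true region $\cK$ has score $0$, so the output has score $s$ with probability at most
\[
e^{-\eps s/4}\bigl(C(1+t)\bigr)^d\le\bigl(Ce^{-t/5}(1+t)\bigr)^d .
\]
This is below $2^{-d}$ once $t$ exceeds a constant. Summing over such $s$ shows that a.a.s.\ $\norm{\hb-\beta}_\Sigma\le Cr$, as required.

Finally, the algorithm commutes with block triangular changes of the features and with shifts of $\beta$. So the law of $u=F^\top(\hb-\beta)$ does not depend on $(\beta,\Sigma)$, and it is invariant under rotations within each block. Since $\norm u^2\le R$ a.a.s.\ and the block sizes grow, $\ip u{F^\top\beta}\to0$ in probability when $\norm\beta_\Sigma=\kappa$. This gives the claim about correlation. \qed

\section{Privacy and Utility of Noisy Back-Substitution}\label{sec:sharp}

In this section we attain the exponent of Theorem~\ref{thm:lower}(b). Subscripts now refer to single coordinates, and $\Pi_k$ projects onto the first $k$ columns. Let $p=d+1$ and $z=(x,y)\in\R^p$. For a data set $A$, let $R_{kk}(A)$ be the norm of the residual when column $k$ is regressed on the earlier columns. For a parameter $\lambda$, put
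\[
W_k=\Bigl(\frac{n-k}{n-d}\Bigr)^\lambda\ge1,\qquad1\le k\le d.
\]
The algorithm accesses the data through real-valued \emph{queries} $f$, which we set to $0$ on rank-deficient data sets. The \emph{ideal answer} to $f$ is $f(D)+\cN(0,1)$. The actual answers come from the mechanism of Lemma~\ref{lem:stab} below. If that mechanism outputs $\bot$, so does the algorithm.

\begin{algo}\label{alg:back}\leavevmode
\begin{enumerate}[1.]
\item For $k=1,\dots,p$, query $n^{1/4}\log R_{kk}$ and set $\widehat R_k=\exp(n^{-1/4}\cdot\text{answer})$.
\item Set $v_p=1$. For $k=d,\dots,1$, let $b_k(A)$ be the coefficient of $z_k$ in the least squares regression of $\sum_{j>k}v_jz_j$ on $z_1,\dots,z_k$ over $A$. Let $s_k=\sqrt{W_k}\,\widehat R_p/\widehat R_k$, query $b_k/s_k$, and set $v_k=-s_k\cdot\text{answer}$.
\item Output $\hb=-(v_1,\dots,v_d)$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:sharp}
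Fix $\eta>0$ and let $n^{-1/100}\le\rho=o(1/\log n)$. Run Algorithm~\ref{alg:back} with $\lambda=(1+2\eta)L/2\rho$, using Lemma~\ref{lem:stab} with $\mu^2=2\rho/(1+\eta)$. For all large $n$:
\begin{enumerate}[(a)]
\item \textbf{\emph{(Privacy)}} The algorithm is $\rho$-private.
\item \textbf{\emph{(Utility)}} In the linear model it achieves error $\exp((1+3\eta)L^2/2\rho)$ over all $(\beta,\Sigma)$.
\end{enumerate}
\end{theorem}

This algorithm does not use the value of $\sigma$.

\subsection{Proof of Theorem~\ref{thm:sharp}}

\subsubsection{Step 1: From Typical Sensitivity to Worst-Case Privacy}

Fix $k_0=\lceil n^{0.01}\rceil$, $k_1=\lceil n^{0.03}\rceil$, $K=4k_1+1$, $\omega=n^{-0.49}$ and $\gamma=n^{-0.6}$.

\begin{definition}
Given queries $f_1,\dots,f_j$, a data set $A$ is \emph{$j$-additive} if there are numbers $c_i$ and \emph{influences} $\psi_i(z)$, for $i\le j$ and $z\in A$, such that:
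\begin{enumerate}[({A}1)]
\item $|f_i(A')-c_i-\sum_{z\in A'}\psi_i(z)|\le\gamma$ for all $i\le j$ and all $A'\subseteq A$ with $|A'|\ge n-K$;
\item $\max_{i\le j}|\psi_i(z)|\le\omega$ and $\sum_{i\le j}\psi_i(z)^2\le\mu^2$ for all $z\in A$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:stab}
Let $\mu=\Omega(n^{-1/200})$ and $J\le2n$. For every adaptive rule that chooses $J$ queries, there is a $(1+o(1))\mu^2/2$-private mechanism that outputs a sequence of answers or $\bot$. For $|D|=n$, it can be coupled with the ideal run so that, outside an event of probability $o(1)$, it outputs the ideal answers whenever $D$ is $J$-additive for the queries of that run.
\end{lemma}

\begin{proof}
Let $s_j(D)$ be the least deficit of a $j$-additive subset of $D$, and let $s_j(z,D)$ be the least deficit of one that contains $z$. Additivity passes to subsets, so both quantities have sensitivity $1$. Both are nondecreasing in $j$. Define weights
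\[
w_j(z)=\min\bigl\{1,\ (2-s_j(z,D)/k_1)_+\bigr\}.
\]
Let $\widehat\psi_j(z)$ be the influence $\psi_j(z)$ in a subset attaining $s_j(z,D)$, and let $A$ attain $s_j(D)$. All such choices follow a fixed measurable rule.

In round $j$, the mechanism halts with output $\bot$ if $s_j(D)>k_0$. Otherwise its answer is $F_j(D)+\cN(0,1)$, where
\[
F_j(D)=f_j(A)+\sum_{z\in D\setminus A}w_j(z)\widehat\psi_j(z).
\]
After the last round, it releases the answers if $s_J(D)+\mathrm{Lap}(n^{0.008})\le k_0/2$, and outputs $\bot$ otherwise. If $|D|=n$ and $D$ is $J$-additive, then $A=D$ in every round and the test passes a.a.s. This proves the claim about the coupling.

For privacy, fix $D$ and $D'=D+z^\star$. Fix also a sequence of answers, which determines the queries. Primes denote quantities computed from $D'$. Consider a round with $s_j(D),s_j(D')\le k_0$.

All subsets that contribute to $F_j(D)$ or $F_j(D')$ have deficit at most $2k_1$ in $D'$. So any two of them have an intersection $I$ of size at least $n-K+1$. If both contain $z$, then by (A1) each of their influences $\psi_j(z)$ is within $2\gamma$ of $f_j(I)-f_j(I-z)$. Thus all versions of $\psi_j(z)$ agree to within $4\gamma$. The same holds for versions that come from such subsets in later rounds.

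Now let $I=A\cap A'$, so that $|D'\setminus I|\le2k_0+1$. Points of $A$ have weight $1$, so (A1) gives
\[
F_j(D)=f_j(I)+\sum_{z\in D\setminus I}w_j(z)\widehat\psi_j(z)+O(k_0\gamma),
\]
and likewise for $D'$. Since $|w_j(z)-w_j'(z)|\le1/k_1$ for $z\in D$,
\[
F_j(D')-F_j(D)=w_j'(z^\star)\widehat\psi_j'(z^\star)+O\bigl(k_0(\gamma+\omega/k_1)\bigr).
\]
Among these rounds, take the last one with $w_j'(z^\star)>0$, if there is one. Its subset supplies versions of all the influences of $z^\star$ up to that round, and their squares sum to at most $\mu^2$. Hence, summing over the rounds with $s_j(D),s_j(D')\le k_0$,
\begin{equation}\label{eq:path}
\Bigl(\sum_j(F_j(D')-F_j(D))^2\Bigr)^{1/2}\le\mu+O\bigl(\sqrt n\,k_0(\gamma+\omega/k_1)\bigr)=\mu+O(n^{-0.01})=:\mu'.
\end{equation}

Modify both runs to output $\bot$ as soon as $\max\{s_j(D),s_j(D')\}>k_0$. Under the modified run on $D$, the log-likelihood ratio of the answers is $\sum_j(\Delta_jN_j-\Delta_j^2/2)$. Here the $N_j$ are the noise variables, and $\Delta_j=F_j(D')-F_j(D)$ is determined by earlier answers. The process $\exp\sum_j(\alpha\Delta_jN_j-\alpha^2\Delta_j^2/2)$ is a martingale, and \eqref{eq:path} holds on every path. So the R\'enyi divergence of order $\alpha$ is at most $\alpha\mu'^2/2$, and the same holds in the other direction. The Laplace test adds at most $\alpha n^{-0.016}/2$. The total is $(1+o(1))\alpha\mu^2/2$.

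When a modified run halts early, both $s_j(D)$ and $s_j(D')$ are at least $k_0$. The true run then also outputs $\bot$, except with probability $\exp(-n^{0.002}/2)\le\pd$. So each true law dominates $1-\pd$ times the modified one.
\end{proof}

\subsubsection{Step 2: Additivity of the Ideal Run}

Let $Z=QR$ be the QR decomposition of the $n\times p$ data matrix. Then $Q=(q_{ik})$ is a uniformly random orthonormal frame. By concentration on the orthogonal group \cite{Ver18}, with overwhelming probability $|q_{ik}|\le n^{-1/2}\log n$ and
\begin{equation}\label{eq:haar}
\Bigl|\sum_kc_kq_{ik}q_{i'k}-\frac{\mathbf 1[i=i']}n\sum_kc_k\Bigr|\le n^{-0.49}
\end{equation}
for all $i,i'$ and any polynomially many fixed vectors $c\in[0,C]^p$.

Let $N_k'$ and $N_k$ be the noise variables in the two phases of the ideal run. They are independent of $Q$. Put $\varsigma_k=R_{kk}s_k$. Then $\varsigma_k/R_{pp}$ depends only on $N'$, and a.a.s.\ it equals $(1+o(1))\sqrt{W_k}$ uniformly in $k$. Let $a=Rv$. Since $b_k(D)=\sum_{j>k}R_{kj}v_j/R_{kk}$, we have
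\begin{equation}\label{eq:a}
a_p=R_{pp},\qquad a_k=-\varsigma_kN_k\quad(k\le d).
\end{equation}
In the regression that defines $b_k$, the residual of sample $i$ is $\varsigma_ku_{ik}$, where $u_{ik}=\sum_{j>k}q_{ij}a_j/\varsigma_k$. Given $Q$ and $N'$, this is a Gaussian with bounded mean and variance. So a.a.s.\ $|u_{ik}|\le\log n$ for all $i,k$.

Let $T$ be any set of at most $K$ samples. By \eqref{eq:haar},
\[
\bigl\lVert(I-(\Pi_k)_{TT})^{-1}-\tfrac n{n-k}I\bigr\rVert\le CKn^{-0.49}.
\]
By (LS2), deleting $T$ multiplies $R_{kk}^2$ by $1-O(Kn^{-1}\log^2n)$. So a query of the first phase changes by at most $n^{-0.7}$, and satisfies (A1) with zero influences. For a query $f=b_k/s_k$ of the second phase, (LS2) gives
\[
f(D)-f(D\setminus T)=q_{T,k}^\top(I-(\Pi_k)_{TT})^{-1}u_{T,k}=\sum_{i\in T}\psi_k(i)+O(n^{-0.9}),\qquad\psi_k(i)=\frac n{n-k}q_{ik}u_{ik}.
\]
Thus (A1) holds, and $|\psi_k(i)|\le\omega$.

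\subsubsection{Step 3: The Privacy Cost of Each Sample}

Fix $i$, and condition on $Q$ and $N'$. By \eqref{eq:a}, the vector $(\psi_k(i))_{k\le d}$ is the sum of a fixed vector of norm $O(|q_{ip}|)=o(\lambda^{-1/2})$ and the vector $-\Psi N$, where
\[
\Psi_{kj}=(1+o(1))\frac n{n-k}\,q_{ik}q_{ij}\sqrt{W_j/W_k}\ \mathbf 1[k<j\le d].
\]
We have $\sum_{j>k}W_j/W_k\le(n-k)/\lambda$ and $n^{-0.49}=o(1/\lambda)$. Using \eqref{eq:haar} twice,
\[
\norm\Psi_F^2\le\frac{1+o(1)}\lambda\sum_{k\le d}\frac n{n-k}q_{ik}^2=(1+o(1))\frac L\lambda.
\]
Also $|\Psi_{kj}|\le C|q_{ik}q_{ij}|e^{-\lambda|j-k|/2n}$, and \eqref{eq:haar} gives $\sum_jq_{ij}^2e^{-\lambda|j-k|/2n}\le C/\lambda$ for every $k$. The Schur test with weights $|q_{ij}|$ then gives $\norm\Psi\le C/\lambda$.

By Gaussian concentration, $\norm{\Psi N}\le\norm\Psi_F+C\sqrt{\log n}/\lambda$ with probability at least $1-n^{-2}$. The second term is $o(\lambda^{-1/2})$, because $\lambda/\log n\to\infty$. So a.a.s., for every sample $i$,
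\[
\sum_k\psi_k(i)^2\le(1+o(1))\frac L\lambda=\frac{(1+o(1))\,2\rho}{1+2\eta}\le\mu^2.
\]

\subsubsection{Putting Steps 1, 2, and 3 Together}

Lemma~\ref{lem:stab} proves (a), since $(1+o(1))\mu^2/2\le\rho$. By Steps 2 and 3, $D$ is a.a.s.\ additive for all $2d+1$ queries of the ideal run. So the algorithm a.a.s.\ agrees with that run. Since $Z^\top Z\succeq cn\Cov(z)$ and $R_{pp}^2\le2n$ a.a.s., equation \eqref{eq:a} gives
\[
1+\norm{\hb-\beta}_\Sigma^2\le\frac{C\norm{Zv}^2}n=\frac{C\norm a^2}n\le Cn\Bigl(\frac n{n-d}\Bigr)^\lambda=\exp\bigl((1+o(1))\lambda L\bigr).
\]
This proves (b). \qed

\begin{thebibliography}{BGSUZ21}\small

\bibitem[AD20]{AD20} H. Asi and J. Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. \emph{NeurIPS}, 2020.

\bibitem[ADT25]{ADT25} H. Asi, J. Duchi and K. Talwar. On privately estimating a single parameter. Preprint, 2025.

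\bibitem[BGSUZ21]{BGSUZ21} G. Brown, M. Gaboardi, A. Smith, J. Ullman and L. Zakynthinou. Covariance-aware private mean estimation without private covariance estimation. \emph{NeurIPS}, 2021.

\bibitem[BHH+24]{BHH24} G. Brown, J. Hayase, S. Hopkins, W. Kong, X. Liu, S. Oh, J. Perdomo and A. Smith. Insufficient statistics perturbation: stable estimators for private least squares. \emph{COLT}, 2024.

\bibitem[BHS23]{BHS23} G. Brown, S. Hopkins and A. Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. \emph{COLT}, 2023.

\bibitem[BLMS26]{BLMS26} G. Brown, E. Linder, M. Majid and V. Singhal. Privately estimating monotone statistics in polynomial time. arXiv:2605.27912.

\bibitem[BLSM25]{BLSM25} S. Bombari, J. Luo, I. Seroussi and M. Mondelli. High-dimensional private linear regression with optimal rates. arXiv:2505.16329.

\bibitem[BS16]{BS16} M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. \emph{TCC}, 2016. Full version: arXiv:1605.02065.

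\bibitem[BUV14]{BUV14} M. Bun, J. Ullman and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. \emph{STOC}, 2014.

\bibitem[CC23]{CC23} Z. Chen and Y. Cherapanamjeri. Statistical barriers to affine-equivariant estimation. arXiv:2310.10758.

\bibitem[CWZ21]{CWZ21} T. T. Cai, Y. Wang and L. Zhang. The cost of privacy: optimal rates of convergence for parameter estimation with differential privacy. \emph{Annals of Statistics}, 2021.

\bibitem[DL09]{DL09} C. Dwork and J. Lei. Differential privacy and robust statistics. \emph{STOC}, 2009.

\bibitem[DMNS06]{DMNS06} C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.

\bibitem[DSSUV15]{DSSUV15} C. Dwork, A. Smith, T. Steinke, J. Ullman and S. Vadhan. Robust traceability from trace amounts. \emph{FOCS}, 2015.

\bibitem[DTZ24]{DTZ24} C. Dwork, P. Tankala and L. Zhang. Differentially private learning beyond the classical dimensionality regime. arXiv:2411.13682.

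\bibitem[FZ21]{FZ21} V. Feldman and T. Zrnic. Individual privacy accounting via a R\'enyi filter. \emph{NeurIPS}, 2021.

\bibitem[GLSUZ26]{GLSUZ26} R. Gaucher, E. Linder, A. Smith, J. Ullman and L. Zakynthinou. Dimension-free private mean estimation is impossible without the covariance. arXiv:2611.06615.

\bibitem[HKMN23]{HKMN23} S. Hopkins, G. Kamath, M. Majid and S. Narayanan. Robustness implies privacy in statistical estimation. \emph{STOC}, 2023.

\bibitem[HMT11]{HMT11} N. Halko, P.-G. Martinsson and J. Tropp. Finding structure with randomness. \emph{SIAM Review}, 2011.

\bibitem[JS61]{JS61} W. James and C. Stein. Estimation with quadratic loss. \emph{Fourth Berkeley Symposium}, 1961.

\bibitem[KMS22]{KMS22} G. Kamath, A. Mouzakis and V. Singhal. New lower bounds for private estimation and a generalized fingerprinting lemma. \emph{NeurIPS}, 2022.

\bibitem[LKO22]{LKO22} X. Liu, W. Kong and S. Oh. Differential privacy and robust statistics in high dimensions. \emph{COLT}, 2022.

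\bibitem[LRSS25]{LRSS25} E. Linder, S. Raskhodnikova, A. Smith and T. Steinke. Privately evaluating untrusted black-box functions. \emph{STOC}, 2025.

\bibitem[MT07]{MT07} F. McSherry and K. Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.

\bibitem[Ver18]{Ver18} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[YD25]{YD25} Y. Yun and R. Dudeja. High-dimensional asymptotics of differentially private PCA. arXiv:2511.07270.

\end{thebibliography}
\end{document}
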